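\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\uo}{^{(1)}}
\newcommand{\ut}{^{(2)}}
\newcommand{\sumM}{\sum_{j=1}^M}

\title{A Short Proof of Barrier Decay in\\ Linear Mode Connectivity Modulo Permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhan2025} studied the loss barrier between two random global minima of a two-layer ReLU student network. Their main theorem states that, once the neurons are matched by a permutation, the barrier is $O(m^{-1/2})$ in the student width $m$, whatever the input dimension $d$. In this paper, we give a short proof from three elementary facts: ReLU is additive on numbers of equal sign, the $k$ smallest of $n$ weights carry at most a fraction $k/n$ of the total, and a binomial variance is at most the mean. The proof uses no kernel expansion and removes an approximation made in the original argument. It also gives the stronger bound $2M^3/(dm)$ on the expected barrier, where $M$ is the teacher width. A separate refinement shows that the exact order is $M^4(m-M)^2/(dm^4)$ for all $m\ge M\ge2$, even under the best permutation.
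\end{abstract}

\section{Introduction}

The loss of a neural network is far from convex, yet its minima are often arranged in a simple way. Separately trained networks can typically be joined by a curve of low loss, a property called mode connectivity \citep{freeman2017,draxler2018,garipov2018}. When a straight segment suffices, one speaks of linear mode connectivity (LMC) \citep{frankle2020}. \citet{entezari2022} conjectured that LMC holds for typical trained networks after the hidden neurons of one of them are reordered.

\citet{zhan2025} made this quantitative for two-layer ReLU networks in a teacher-student model. They draw two global minima at random and pair neurons of equal direction, largest first. Their Theorem~6 states that the resulting barrier tends to zero at the rate $O(m^{-1/2})$. The proof expands the squared loss in the ReLU kernel, divides the double sums into matched and unmatched blocks, and estimates each block. It is carried out under the approximation that the matched neurons have one common total norm $\gamma$ in every direction and in both networks. Its last step takes $1-\gamma=O(m^{-1/2})$ without a separate derivation. We know of no other proof of the theorem.

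\paragraph*{Our contribution.}
We subtract the teacher from the interpolated student \emph{before} squaring. All matched neurons then cancel exactly, and there are no interactions between neurons left to estimate. This has two consequences.
\begin{itemize}
\item First, it gives a short proof of the decay theorem, for the same model and the same permutation, with no approximation (Theorem~\ref{thm:main}). The rate improves to $O(m^{-1})$ in expectation and in probability, and to $O(m^{-1}\log m)$ almost surely. The entire proof is in Appendices~\ref{app:overlap} and~\ref{app:main}.
\item Second, with some further work, it determines the expected barrier up to absolute constants at every width $m\ge M$ (Theorem~\ref{thm:sharp}). The true decay rate is $m^{-2}$. This result is not needed for the first one.
\end{itemize}

\subsection{Related Works}

\paragraph*{Mode connectivity.}
\citet{kuditipudi2019} built piecewise linear paths of low loss between networks that tolerate the removal of neurons. \citet{simsek2021} described manifolds of global minima obtained by duplicating neurons. The model used here comes from \citet{lin2024}, who characterized its global minima and showed that a segment between two of them has zero loss when corresponding neurons share a direction. Our deterministic bound is a quantitative form of that observation. For nonlinear paths and Lipschitz losses, \citet{baturin2026} likewise replaced a quadratic estimate, due to \citet{freeman2017}, by a direct bound on the network output.

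\paragraph*{Permutation invariance for LMC.}
\citet{ainsworth2023} gave practical algorithms for aligning neurons. Comparing the output at interpolated weights with the interpolated outputs is a standard step, used by \citet{entezari2022} at initialization and by \citet{ferbach2024} in the mean-field regime. \citet{zhou2023} identified additivity of ReLU across two networks, which they call weak additivity, as a mechanism behind LMC. The random model, the overlap and the sorted matching below are all due to \citet{zhan2025}, as are the use of a variance to control the overlap and the intuition that small unmatched neurons cost little.

\section{Preliminaries}

\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\sigma(s)=s_+=\max(s,0)$. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_d$ are the coordinate vectors of $\RR^d$. The input $x$ is uniform on the unit sphere, and $\|h\|=(\EE_x h(x)^2)^{1/2}$. By symmetry, $\|w\cdot x\|=|w|/\sqrt d$ for every $w\in\RR^d$.

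\medskip
\noindent\textbf{Model setup.}
Let $M\le d$ and $m\ge M$. A student is a matrix $W\in\RR^{m\times d}$ whose rows $w_i$ are its neurons. The teacher, the student's output and the loss are
\[
f^*(x)=\sumM\sigma(x_j),\qquad f_W(x)=\sum_{i=1}^m\sigma(w_i\cdot x),\qquad L(W)=\|f_W-f^*\|^2 .
\]
A neuron has \textbf{type} $j\in[M]$ if it is a positive multiple of $e_j$. We call $W$ a \textbf{solution} if every neuron has a type and, for each $j\in[M]$, the norms of the type-$j$ neurons sum to $1$. Then $f_W=f^*$ by homogeneity of $\sigma$, so $L(W)=0$. These are the minima sampled by \citet{zhan2025}.

Let $W\uo,W\ut$ be solutions and let $\widetilde W\ut$ be a row permutation of $W\ut$. Both ends of the segment have zero loss, so its \textbf{barrier} is
\[
B=\sup_{\lambda\in[0,1]}L(W_\lambda),\qquad W_\lambda=\lambda W\uo+(1-\lambda)\widetilde W\ut .
\]

\section{Overlap Analysis}

This section measures how many neurons can be given a partner of their own type. The distribution of the solutions is that of \citet[Assumption~3]{zhan2025}.

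\begin{assumption}\label{assu}
Let $n_j$ be the number of type-$j$ neurons of a random solution.
\begin{itemize}
\item[(i)] The vector $(n_1-1,\dots,n_M-1)$ is multinomial with $m-M$ trials and equal probabilities.
\item[(ii)] Given these counts, the vector of norms of the type-$j$ neurons is uniform on the probability simplex in $\RR^{n_j}$.
\end{itemize}
\end{assumption}

Put $\mu=m/M$. Under (i), $n_j-1$ is binomial, and
\[
\EE n_j=\mu,\qquad \Var n_j=(\mu-1)(1-1/M)\le\mu .
\]
From now on, $n_j$ and $n_j'$ denote the counts of $W\uo$ and $W\ut$. The two solutions overlap in $\min(n_j,n'_j)$ neurons of type $j$. The fraction of the type-$j$ neurons of $W\uo$ that is left over is therefore
\[
q_j=(1-n_j'/n_j)_+ .
\]

\begin{lemma}\label{lem:overlap}
For any two solutions and any $j\in[M]$,
\begin{equation}\label{eq:q}
q_j\le\frac{(n_j-\mu)_++(\mu-n_j')_+}{\mu}.
\end{equation}
If both solutions satisfy Assumption~\ref{assu}(i), then $\EE q_j^2\le 2M/m$.
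\end{lemma}

The proof is in Appendix~\ref{app:overlap}.

\section{Barrier Calculation}

We now pass from counts to the barrier. The permutation is chosen as follows.

\begin{algo}[Sorted matching]\label{alg}
For each $j\in[M]$, list the type-$j$ neurons of each solution by decreasing norm. For $\ell\le\min(n_j,n_j')$, move the $\ell$-th listed neuron of $W\ut$ to the row occupied by the $\ell$-th listed neuron of $W\uo$. Place the remaining neurons of $W\ut$ in the remaining rows in any order, and call the result $\widetilde W\ut$.
\end{algo}

Algorithm~1 of \citet{zhan2025} is an instance of this rule, up to a common relabeling of the rows of both networks, which does not affect the barrier.

\begin{theorem}\label{thm:main}
For any two solutions matched by Algorithm~\ref{alg},
\begin{equation}\label{eq:det}
B\le\frac1d\Big(\sumM q_j\Big)^2 .
\end{equation}
If both solutions satisfy Assumption~\ref{assu}(i), then for every $\delta\in(0,1)$,
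\begin{equation}\label{eq:main}
\EE B\le\frac{2M^3}{dm},\qquad
\PP\Big(B>\frac{2M^4\log(2M/\delta)}{dm}\Big)\le\delta .
\end{equation}
For fixed $M$ and $m\to\infty$, we also have $B=O(m^{-1}\log m)$ almost surely. In particular, $B\to0$ and $B=O(m^{-1/2})$ in expectation, in probability and almost surely, with constants that do not depend on $d$.
\end{theorem}

The reason for \eqref{eq:det} is that a matched row makes no error anywhere on the segment, while an unmatched row makes an error no larger than the absolute pre-activation of its neuron in $W\uo$. The unmatched neurons of type $j$ are the smallest of that type, so their total norm is at most $q_j$. Appendix~\ref{app:main} gives the proof.

\citet{zhan2025} do not specify a mode of convergence, which is why we cover all three. Some probabilistic reading is necessary. Take $M=2$, counts $(m-1,1)$ and $(1,m-1)$, and equal norms within each type. Then
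\[
f^*-f_{W_{1/2}}=\frac{m-2}{2(m-1)}\big(\sigma(x_1)+\sigma(x_2)-\sigma(x_1+x_2)\big),
\]
which does not tend to zero.

\paragraph*{The exact order.}
Theorem~\ref{thm:main} uses neither Assumption~\ref{assu}(ii) nor independence of the two solutions. With both, the unmatched neurons of type $j$ have total norm of order $q_j^2$, and the decay is faster. Let $B^*$ be the minimum of the barrier over all row permutations of $W\ut$.

\begin{theorem}\label{thm:sharp}
Let $2\le M\le d$ and $m\ge M$. Let $W\uo,W\ut$ be independent solutions satisfying Assumption~\ref{assu}, and let $B$ be their barrier under Algorithm~\ref{alg}. There is an absolute constant $c>0$ such that
\[
c\,\Phi\le\EE B^*\le\EE B\le256\,\Phi,\qquad\text{where}\quad \Phi=\frac{M^4(m-M)^2}{d\,m^4}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. As a function of $m$, the profile $\Phi$ vanishes at $M$, increases until $2M$, and then decreases like $m^{-2}$. This agrees with the rise and fall seen in the simulations of \citet{zhan2025}. Since the two constants differ, the theorem places the peak of $\EE B$ only in the range where $m-M$ is of order $M$.

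\section{Conclusion and Discussion}

In this model, the barrier after permutation is at most $1/d$ times the square of the total norm of the unmatched neurons of one network. The decay theorem follows from this inequality and one variance. The proof of Theorem~\ref{thm:main} never uses orthogonality. It applies to any unit teacher vectors, as long as the students split each teacher neuron into positive multiples, and to any input distribution with $\|w\cdot x\|\le|w|/\sqrt d$ for all $w$.

Like the original theorem, our probabilistic bounds concern the sampling model of Assumption~\ref{assu}. The bound \eqref{eq:det} is deterministic, so for solutions found by gradient descent it would suffice to show that the proportions of the types concentrate around positive limits. We leave this open, along with the exact position of the peak.

\newpage
\appendix

\section{Proofs}

\subsection{The Proof of Lemma \ref{lem:overlap}}\label{app:overlap}

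If $n_j\ge\mu$, then $q_j\le(n_j-n_j')_+/\mu$. If $n_j<\mu$, then $q_j\le(1-n_j'/\mu)_+$. Either bound implies \eqref{eq:q}. Since $n_j$ and $n'_j$ have the same law,
\[
\EE q_j^2\le\frac{2\,\EE(n_j-\mu)_+^2+2\,\EE(\mu-n_j)_+^2}{\mu^2}=\frac{2\Var n_j}{\mu^2}\le\frac2\mu=\frac{2M}{m}.
\tag*{$\square$}
\]

\subsection{The Proof of Theorem \ref{thm:main}}\label{app:main}

ReLU fails to be additive only on numbers of opposite sign:
\[
g(s,t):=\sigma(s)+\sigma(t)-\sigma(s+t)=\min(|s|,|t|)\,\mathbf 1\{st<0\}.
\]
Let $u_i$ and $v_i$ be the rows of $W\uo$ and $\widetilde W\ut$. Both networks compute $f^*$, so
\begin{equation}\label{eq:id}
f^*(x)-f_{W_\lambda}(x)=\sum_{i=1}^m g\big(\lambda\,u_i\cdot x,\ (1-\lambda)\,v_i\cdot x\big).
\end{equation}
The $i$-th term lies between $0$ and $|u_i\cdot x|$, and it vanishes if $u_i$ and $v_i$ have the same type.

Let $r_j$ be the total norm of the unmatched type-$j$ neurons of $W\uo$. It is the sum of the $q_jn_j$ smallest of $n_j$ numbers that add up to $1$, so $r_j\le q_j$. The triangle inequality in \eqref{eq:id} now gives
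\begin{equation}\label{eq:mass}
\sqrt B\le\sum_{i\text{ unmatched}}\|u_i\cdot x\|=\frac1{\sqrt d}\sumM r_j\le\frac1{\sqrt d}\sumM q_j ,
\end{equation}
which is \eqref{eq:det}. By Cauchy--Schwarz and Lemma~\ref{lem:overlap},
\[
\EE B\le\frac Md\sumM\EE q_j^2\le\frac{2M^3}{dm}.
\]

For the tail bound, recall that a binomial variable with at most $m$ trials deviates from its mean by more than $s$ in a given direction with probability at most $e^{-2s^2/m}$ \citep{hoeffding1963}. Take $s^2=\frac m2\log(2M/\delta)$. By \eqref{eq:q} and a union bound, with probability at least $1-\delta$ every $q_j$ is at most $2s/\mu$. Substituting this in \eqref{eq:det} completes \eqref{eq:main}. The almost sure bound follows from $\delta=m^{-2}$ and the Borel--Cantelli lemma, however the different widths are coupled. \qed

\subsection{The Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

If $m=M$, every $q_j$ is zero and $B=\Phi=0$. So assume $\nu:=\mu-1>0$. Then $\Phi=M^2\nu^2/(d\mu^4)$ and $\nu/2\le\Var n_j\le\nu$.

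We use two classical facts. First, if $(a_1,\dots,a_n)$ is uniform on the probability simplex, $b\in[n]$ and $0\le t<1/b$, then
\begin{equation}\label{eq:simplex}
\PP(a_1>t,\dots,a_b>t)=(1-bt)^{n-1}.
\end{equation}
Indeed, up to a null set, the event is a translate of the simplex scaled by $1-bt$; see \citet{pyke1965} for background. Second, if $Z$ is a sum of independent centered variables with values in $[-1,1]$, then expanding the fourth power gives
\begin{equation}\label{eq:fourth}
\EE Z^4\le\Var Z+3(\Var Z)^2 .
\end{equation}

\paragraph*{Upper bound.}
Since $n'_j\ge1$, we have $q_j\le n_j-1$. Hence \eqref{eq:det} gives $B\le(m-M)^2/d$, which is at most $16\Phi$ when $m\le2M$.

Now let $m\ge2M$, so that $\nu\ge1$. Condition on the counts of both solutions. By independence, the type-$j$ norms of $W\uo$ remain uniform on the simplex. Write $n=n_j$ and $k=q_jn$. If $k\ge1$, fix $k$ disjoint blocks of $b=\lfloor n/k\rfloor\ge n/(2k)$ coordinates. The sum $r_j$ of the $k$ smallest coordinates is at most the sum of the $k$ block minima. By \eqref{eq:simplex}, each block minimum has second moment
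\[
\int_0^{1/b}2t(1-bt)^{n-1}\,dt=\frac{2}{b^2n(n+1)}\le\frac{8k^2}{n^4}.
\]
Thus $\EE[r_j^2\mid\text{counts}]\le8k^4/n^4=8q_j^4$, and this also holds when $k=0$. Next, combine \eqref{eq:q} with $(s+t)^4\le8(s^4+t^4)$ and \eqref{eq:fourth}:
\[
\EE r_j^2\le8\,\EE q_j^4\le\frac{64\,\EE(n_j-\mu)^4}{\mu^4}\le\frac{64(\nu+3\nu^2)}{\mu^4}\le\frac{256\,\nu^2}{\mu^4}.
\]
By \eqref{eq:mass}, $\EE B\le\frac Md\sum_j\EE r_j^2\le256\,\Phi$.

\paragraph*{Lower bound.}
Under any permutation, the types of $u_i$ and $v_i$ differ in at least
\[
K=m-\sumM\min(n_j,n_j')=\frac12\sumM|n_j-n_j'|
\]
rows. Fix $t\in(0,1)$, and let $N$ count the neurons of norm at most $t$ in the two solutions together. At least $K-N$ rows pair two neurons of distinct types $j,\ell$ whose norms both exceed $t$. The identity \eqref{eq:id} holds for every permutation, and its terms are nonnegative. At $\lambda=1/2$, each such row contributes at least $\frac t2\,g(x_j,x_\ell)$.

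To average this over $x$, let $z$ be a standard Gaussian vector in $\RR^d$. Its length is independent of its direction and has mean at most $\sqrt d$. Since $g$ is nonnegative and positively homogeneous,
\[
\sqrt d\;\EE_x g(x_j,x_\ell)\ge\EE g(z_j,z_\ell)=\frac{2-\sqrt2}{\sqrt{2\pi}}>\frac15 .
\]
Using $\|h\|\ge\EE_xh$ and minimizing over permutations, we obtain
\begin{equation}\label{eq:lower}
\sqrt{B^*}\ge\frac{t\,(K-N)}{10\sqrt d}.
\end{equation}

It remains to estimate $\EE N$ and $\EE K$. By \eqref{eq:simplex} with $b=1$, we have $\PP(a_1\le t)\le(n-1)t$. Therefore
\[
\EE N\le2Mt\,\EE[n_1(n_1-1)]=2Mt\,(\Var n_1+\mu\nu)\le4M\mu\nu t .
\]
For $K$ we use the standard fourth moment argument \citep{berger1997}. The difference $Z=n_1-n_1'$ has variance $v\ge\nu$ and satisfies \eqref{eq:fourth}. By H\"older's inequality,
\[
(\EE|Z|)^2\ge\frac{(\EE Z^2)^3}{\EE Z^4}\ge\frac{v^2}{1+3v}\ge\frac{\nu^2}{1+3\nu}\ge\frac{\nu^2}{3\mu},
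\qquad\text{so}\qquad
(\EE K)^2=\frac{M^2}4(\EE|Z|)^2\ge\frac{M^2\nu^2}{12\mu}.
\]
Choose $t=\EE K/(8M\mu\nu)$, which lies in $(0,1/8]$ because $K\le m-M=M\nu$. Then $\EE N\le\EE K/2$, and \eqref{eq:lower} yields
\[
\sqrt{\EE B^*}\ge\EE\sqrt{B^*}\ge\frac{(\EE K)^2}{160\sqrt d\,M\mu\nu}\ge\frac{M\nu}{1920\sqrt d\,\mu^2}=\frac{\sqrt\Phi}{1920}.
\]
This proves the lower bound with $c=1920^{-2}$. \qed

\end{document}
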